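# A SHORT PROOF OF FINITE TERMINATION OF THE RECURSIVE MINIMUM NORM POINT ALGORITHM

Claude

*Autonomous unpublished manuscript*

**Abstract** Kise and Sekitani proved that their recursive algorithm finds, in finitely many steps, the minimum norm point of a pointed polyhedron generated by finitely many points and rays. We give a short, self-contained proof of this theorem, for arbitrary starting points and without nondegeneracy assumptions. The proof treats points and rays alike and uses only the projection inequality and a ratio test.

## 1. Introduction

The search for the point of a polyhedron nearest to the origin has produced several finite methods, among them those of Wolfe [9] for polytopes and Wilhelmsen [8] for cones. Recent analyses of such active set methods include [2], [3] and [4]. Sekitani and Yamamoto [7] gave a different method $\mathcal N_1$ for polytopes, which calls itself on faces and solves no linear systems. Kise and Sekitani [5] extended it to an algorithm $\mathcal N_P$ for unbounded polyhedra.

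Let $P$ be a nonempty finite subset of the Euclidean space $E^n$, and let $R$ be a finite, possibly empty, set of unit vectors. Write $C(\cdot)$ for the convex hull and $Cone(\cdot)$ for the conical hull, with $Cone(\emptyset)=\{0\}$. As in [5], we assume that $Cone(R)$ is pointed, that is, contains no line. The problem is

$$\min\{\,\|x\| \mid x\in K\,\},\qquad K=C(P)+Cone(R). \tag{1.1}$$

A nonempty closed convex set $S$, such as $K$, has a unique point of minimum norm, denoted by $Nr(S)$.

The main theorem of [5], Theorem 3.12 there, states that $\mathcal N_P$ returns $Nr(K)$ after finitely many iterations. Its proof passes through eleven lemmas. It follows the generators that enter and remain in the current face, using Karush–Kuhn–Tucker multipliers and separate arguments for points and rays. It also relies on the finiteness of $\mathcal N_1$ and refers to the proofs of three lemmas of [7].

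We keep the principle of [5] and [7] that the solutions of successive subproblems decrease in norm, but obtain the decrease more directly. Seen from the current subproblem solution $y$, points and rays are all directions $d$ with $y+d\in K$. Membership of $y$ in the next face is then a list of inequalities that the step length rule preserves, and the direction that blocks the step shows that $y$ is not optimal in that face. This argument, Lemma 3.1, replaces Lemmas 3.3, 3.4 and 3.7–3.9 of [5] together with their appeals to [7]. It needs no multipliers and no description of how the generators change. A single induction then covers both $\mathcal N_1$ and $\mathcal N_P$.

Section 2 records three elementary facts. Section 3 states the algorithm and proves the theorem. Section 4 notes two consequences and related arguments.

## 2. Preliminary

We begin with the classical projection inequality.

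**Theorem 2.1.** *Let $S$ be a closed convex set and $y\in S$. Then $y=Nr(S)$ if and only if $y^t(z-y)\ge0$ for all $z\in S$.*

**Proof:** In the identity $\|y+s(z-y)\|^2-\|y\|^2=2s\,y^t(z-y)+s^2\|z-y\|^2$, take $s>0$ small for necessity and $s=1$ for sufficiency. □

For $x\in E^n$, let $F(x)$ be the set of minimizers of $z\mapsto x^tz$ over $K$. Theorem 2.1 says that

$$y=Nr(K)\iff y\in F(y). \tag{2.1}$$

For $y\in K$, put $D(y)=\{\,p-y\mid p\in P\,\}\cup R$. Since $y+D(y)\subseteq K\subseteq y+Cone(D(y))$, we have

$$y\in F(x)\iff x^td\ge0\ \text{ for all } d\in D(y). \tag{2.2}$$

Call $x$ *admissible* if $x\in K$ and $x^tr\ge0$ for all $r\in R$.

**Lemma 2.2.** *Let $x$ be admissible and $\alpha=\min\{x^tp\mid p\in P\}$. Then $\alpha$ is the minimum of $x^tz$ over $z\in K$, and*

$$F(x)=C(\{p\in P\mid x^tp=\alpha\})+Cone(\{r\in R\mid x^tr=0\}).$$

**Proof:** Write $z\in K$ as $\sum\mu_pp+\sum\nu_rr$ with $\mu,\nu\ge0$ and $\sum\mu_p=1$. Then $x^tz-\alpha=\sum\mu_p(x^tp-\alpha)+\sum\nu_r\,x^tr$. All the terms are nonnegative, so the sum is zero exactly when each term is zero. □

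Both step lengths in the algorithm come from the following ratio test. For $a,b\in E^n$ and a finite set $D\subseteq E^n$, define

$$\Lambda(a,b;D)=\max\{\,\lambda\mid ((1-\lambda)a+\lambda b)^td\ge0\ \text{ for all } d\in D\,\}.$$

**Lemma 2.3.** *Suppose that $a^td>0$ for all $d\in D$ and $b^td<0$ for some $d\in D$. Then $\lambda=\Lambda(a,b;D)$ exists and lies in $(0,1)$, and some $\bar d\in D$ satisfies*

$$((1-\lambda)a+\lambda b)^t\bar d=0>b^t\bar d .$$

**Proof:** The constraints are finitely many affine functions of $\lambda$. All are positive at $0$ and at least one is negative at $1$. The maximum is therefore the first positive value at which one of them vanishes, and this value lies in $(0,1)$. A function that vanishes there is decreasing, so it is negative at $1$. □

## 3. Finite Termination of Algorithm $\mathcal N_P$

The following is the algorithm of [5]. We have only changed the notation, collecting the inequalities of Steps 3 and 4 in one set $D_k$. The polytope algorithm $\mathcal N_1$ used in Step 0 is the case of $\mathcal N_P$ with no rays, and we write it that way.

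**Algorithm $\mathcal N_P(P,R)$**

**Step 0:** Take any $w_0\in K$ and set $k:=1$. If $w_0$ is admissible, set $x_0:=w_0$. Otherwise set
$$z_0:=\mathcal N_P(R,\emptyset),\qquad \lambda_0:=\Lambda(z_0,w_0;R),\qquad x_0:=w_0+\frac{1-\lambda_0}{\lambda_0}z_0 .$$

**Step 1:** Set $\alpha_k:=\min\{x_{k-1}^tp\mid p\in P\}$. If $\|x_{k-1}\|^2\le\alpha_k$, return $x_{k-1}$. Otherwise set
$$P_k:=\{p\in P\mid x_{k-1}^tp=\alpha_k\},\qquad R_k:=\{r\in R\mid x_{k-1}^tr=0\}.$$

**Step 2:** Set $y_k:=\mathcal N_P(P_k,R_k)$.

**Step 3:** Set $D_k:=\{\,p-y_k\mid p\in P\setminus P_k\,\}\cup(R\setminus R_k)$. If $y_k^td\ge0$ for all $d\in D_k$, return $y_k$.

**Step 4:** Set $\lambda_k:=\Lambda(x_{k-1},y_k;D_k)$ and $x_k:=(1-\lambda_k)x_{k-1}+\lambda_ky_k$. Increase $k$ by one and go to Step 1.

**Lemma 3.1.** *Suppose that $x_{k-1}$ is admissible and that Step 2 yields $y_k=Nr(F(x_{k-1}))$. Then either Step 3 returns $Nr(K)$, or Step 4 produces an admissible $x_k$ with*

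$$\|Nr(F(x_k))\|<\|y_k\|.$$

**Proof:** Write $x=x_{k-1}$ and $y=y_k$. Since $x^ty=\alpha_k$, we have $x^td>0$ for all $d\in D_k$ and $x^td=0$ for all other $d\in D(y)$. In the latter case $y+d\in F(x)$, so Theorem 2.1 applied to $F(x)$ gives

$$x^td=0\quad\text{and}\quad y^td\ge0\qquad\text{for all } d\in D(y)\setminus D_k. \tag{3.1}$$

If Step 3 returns $y$, then $y^td\ge0$ on all of $D(y)$, and $y=Nr(K)$ by (2.2) and (2.1).

Otherwise Lemma 2.3 applies to Step 4, so $0<\lambda_k<1$ and $x_k\in K$. The inequality $x_k^td\ge0$ holds on $D_k$ by the choice of $\lambda_k$, and on the rest of $D(y)$ by (3.1). Hence $x_k$ is admissible, and $y\in F(x_k)$ by (2.2).

Lemma 2.3 also gives $\bar d\in D_k$ with $x_k^t\bar d=0>y^t\bar d$. The equality shows that $y+\bar d\in F(x_k)$. The inequality then shows, by Theorem 2.1, that $y$ is not the minimum norm point of $F(x_k)$. □

**Theorem 3.2** (Kise and Sekitani [5, Theorem 3.12]). *Let $P\neq\emptyset$ be a finite set of points and $R$ a finite set of unit vectors with $Cone(R)$ pointed. For any choice of starting points in the main call and the recursive calls, $\mathcal N_P(P,R)$ is well defined and returns $Nr(C(P)+Cone(R))$ after finitely many steps.*

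**Proof:** We use strong induction on $|P|+|R|$, assuming the theorem for all smaller inputs.

*The point $x_0$ is admissible.* This needs proof only when $w_0^tr<0$ for some $r\in R$. The input $(R,\emptyset)$ is smaller than $(P,R)$, so the call in Step 0 returns $z_0=Nr(C(R))$. Pointedness gives $0\notin C(R)$, so Theorem 2.1 yields $z_0^tr\ge\|z_0\|^2>0$ for all $r\in R$. By Lemma 2.3, $0<\lambda_0<1$. Hence $x_0\in w_0+Cone(R)\subseteq K$. Since $\lambda_0x_0=(1-\lambda_0)z_0+\lambda_0w_0$, the choice of $\lambda_0$ gives $x_0^tr\ge0$ for all $r\in R$.

*Each iteration is finite and correct.* Let $x_{k-1}$ be admissible. By Lemma 2.2, the test in Step 1 asks whether $x_{k-1}\in F(x_{k-1})$. If it succeeds, the output is $Nr(K)$ by (2.1). If it fails, then

$$C(P_k)+Cone(R_k)=F(x_{k-1})\neq K,$$

so $(P_k,R_k)$ is a smaller input, with $P_k\ne\emptyset$ and $Cone(R_k)$ pointed. Step 2 therefore returns $y_k=Nr(F(x_{k-1}))$ in finitely many steps. By Lemma 3.1, either Step 3 returns $Nr(K)$ or $x_k$ is again admissible.

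*There are finitely many iterations.* By Lemma 3.1, $\|y_1\|>\|y_2\|>\cdots$. The point $y_k$ is determined by the pair $(P_k,R_k)$, and there are only finitely many such pairs. □

## 4. Concluding Remarks

Theorem 3.2 contains the finiteness of $\mathcal N_1$, which is the case $R=\emptyset$. It also contains that of the cone algorithm $\mathcal N_C$ of [5, Section 5], which is the case $P=\{w_0\}$ with $w_0$ as the starting point. The proof shows that the main call executes Step 2 at most once for each nonempty proper face of $K$. We make no claim of a polynomial bound.

The decrease in Lemma 3.1 has a familiar interpretation, which the proof does not use. Put $u_k=x_k/\prod_{j=1}^k(1-\lambda_j)$. Then $u_k-u_{k-1}$ is a positive multiple of $y_k=Nr(F(u_{k-1}))$, and $F(u)$ is the superdifferential of the concave function $u\mapsto\inf\{u^tz\mid z\in K\}$. Thus, up to scaling, the algorithm follows the steepest ascent path of this function and slows down at every breakpoint. Related arguments prove finiteness of the least-squares primal-dual method of Barnes, Chen, Gopalakrishnan and Johnson [1], and of the exact path-following method of Langlois, Onwunta and Darbon [6, Section 4.3].

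## References

[1] E. Barnes, V. Chen, B. Gopalakrishnan and E.L. Johnson, "A least-squares primal-dual algorithm for solving linear programming problems", *Operations Research Letters* 30 (2002) 289–294.

[2] J. De Loera, J. Haddock and L. Rademacher, "The minimum Euclidean-norm point on a convex polytope: Wolfe's combinatorial algorithm is exponential", arXiv:1710.02608 (2017).

[3] Y. Disser and N. Mosis, "Wolfe's minimum-norm-point method generalizes the simplex method", arXiv:2611.12680 (2026).

[4] S. Fujishige, T. Kitahara and L.A. Végh, "An update-and-stabilize framework for the minimum-norm-point problem", arXiv:2211.02560 (2022).

[5] W. Kise and K. Sekitani, "A recursive algorithm for finding the minimum norm point in an unbounded polyhedron", *Journal of the Operations Research Society of Japan* 37, No. 1 (1994).

[6] G.P. Langlois, A. Onwunta and J. Darbon, "Continuous-time analysis and algorithms for linear and convex quadratic programs via exactly solvable differential inclusions", arXiv:2610.30300 (2026).

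[7] K. Sekitani and Y. Yamamoto, "A recursive algorithm for finding the minimum norm point in a polytope and a pair of closest points in two polytopes", *Mathematical Programming* 61 (1993) 233–249.

[8] D.R. Wilhelmsen, "A nearest point algorithm for convex polyhedral cones and applications to positive linear approximations", *Mathematics of Computation* 30 (1976) 48–57.

[9] P. Wolfe, "Finding the nearest point in a polytope", *Mathematical Programming* 11 (1976) 128–149.
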